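# AUXILIARY DATA AS DESIGN: SHARP AND HONEST QUANTILE INFERENCE UNDER ONE-SHOT LOCAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the shift between a target site and its auxiliary sources is unrestricted, averaging their estimates cannot improve on the root-$n$ length of a uniformly valid (honest) confidence interval. We show that sources can still shorten honest quantile intervals by an unbounded factor if the $n$ target users report non-interactively under $\epsilon$-local differential privacy, after the sources have reported. We fix $\epsilon$ and assume a Lipschitz density that is bounded below at a quantile lying in a known bracket. The sources are used to design the target's randomizer. Suppose their estimates are accurate to order $n^{-1/4}$, and the quantiles within shift $b$ of some source occupy $N$ cells of width $n^{-1/4}$. Then the optimal length has order $(1+\log N)/\sqrt n$, and one honest interval attains it for all $b$ at once. For finitely many sources and $n^{-1/4}\ll b\ll1$ we find the exact constant, whose formula changes at $\epsilon=\log 3$. The lower bound yields a Kraft inequality for interval lengths: their average under any predictive distribution of diverging entropy is asymptotically at least an explicit, unimprovable multiple of that entropy.

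## 1 INTRODUCTION

**Motivation.** The paper *Privacy-Aware Data Integration for Enhanced Quantile Inference under Heterogeneity*, cited here as PADI, asks how auxiliary sites can improve inference on a target quantile under local differential privacy (LDP). It proposes two weighted averages of site estimates. The first gains efficiency, but its coverage guarantee excludes shifts of order $n^{-1/2}$. The second allows every shift, but its source weights tend to zero (Appendix D.4 there), so it has no asymptotic gain. This leaves the following question.

> If coverage must hold whatever the shift, how much shorter can auxiliary sites make a private quantile interval?

**Challenges.** First, no choice of weights can beat the root-$n$ rate. A change of order $n^{-1/2}$ in the target need not affect the sources at all (Chen et al., 2025; Meng & Li, 2026). A target that queries its users sequentially, as in PADI, already has a root-$n$ estimator.

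Many LDP systems, however, distribute their randomizer once and then only collect reports. Such a *one-shot* target must choose its questions before it knows where its quantile lies. Sources can inform this choice without introducing bias. The second challenge is to spread a single report over all the scales at which the sources might be wrong, and to prove that no randomizer does this better.

**Contributions.** We work at a fixed $\epsilon>0$, at a confidence level of at least $75\%$, and over the Lipschitz class of Section 3.1. Put $\gamma=e^\epsilon$ and

$$
\kappa=\begin{cases}\dfrac{\gamma^2-1}{4\gamma}=\dfrac{\sinh\epsilon}{2},&\epsilon\le\log3,\\[2mm] \dfrac{\gamma-1}{1+\sqrt{1+\gamma}},&\epsilon\ge\log 3.\end{cases}\tag{1.1}
$$

- We prove that on any set of $N\to\infty$ cells of width $n^{-1/4}$, an honest one-shot interval has worst-case expected length at least
$$
(1-o(1))\,\frac{2z}{f(\theta)\sqrt n}\cdot\frac{\log N}{\pi\kappa},\tag{1.2}
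$$
where $z$ is the normal critical value. This holds even if the source distributions are known. The bound is attained when the diameter of the set tends to zero.

- Given source estimates accurate to order $n^{-1/4}$, we construct one honest interval of optimal order for every shift $b$ and any number of sources. With finitely many sources, a shift $b\lesssim n^{-1/4}$ reduces the worst-case length from order $n^{-1/2}\log n$ to order $n^{-1/2}$. For $n^{-1/4}\ll b\ll1$, the same interval comes within an arbitrarily small relative error of (1.2).

- We show that $\log N$ in (1.2) becomes Shannon entropy when lengths are averaged over a predictive distribution. The resulting bound is attained under the concentration conditions of Theorem 4.4.

Section 2 reviews earlier work, Section 3 gives the procedure, and Section 4 states the results. Appendices A and B contain all proofs.

## 2 RELATED WORK

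**Data integration.** Limits on adaptive confidence intervals go back to Low (1997); see also Armstrong & Kolesár (2018). Chen et al. (2025) and Meng & Li (2026) establish such limits for biased auxiliary samples. Theorem 4.2(i) is the corresponding fact in our model. In those works the target experiment is given, whereas here the sources help to choose it. Khodak et al. (2023) use predictions to improve quantile release under central privacy. Our doubling shells around a guess follow the idea of exponential search (Bentley & Yao, 1976).

**Quantiles under LDP.** Liu et al. (2023), PADI and Liu & Hu (2026) obtain intervals through interaction. The standard one-shot tool is the hierarchical mechanism (Cormode et al., 2019). On a domain of size $B$ with rank error $\delta$, Aamand et al. (2025) show that $\Omega(\log^2B/\{\epsilon^2\delta^2\log^4(1/\delta)\})$ users are needed without interaction when $\epsilon$ is small, building on Edmonds et al. (2020). This gives no logarithmic penalty when $B$ and $1/\delta$ are both powers of $n$.

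The closest result is that of Liu, Chang & Hu (2026). For $\epsilon\le1$, they find the order $\log^2(n\epsilon^2)/(n\epsilon^2)$ of the integrated squared risk for the whole quantile function. A logarithm in the source-free rate is therefore to be expected. To our knowledge, the dependence on an arbitrary candidate set, the exact constant at every $\epsilon$, and honest adaptation to the shift are new.

**Optimal mechanisms.** Our randomizer is a staircase mechanism (Kairouz et al., 2016), related to subset selection (Ye & Barg, 2018). The lower bound combines a bound on the trace of the Fisher information, as in Barnes et al. (2020), with a singular value bound, as in McKenna et al. (2020). The factor $1/\pi$ is the familiar constant of the partial-sum matrix (Mathias, 1993; Henzinger et al., 2023).

## 3 METHODOLOGY

### 3.1 PROBLEM DESCRIPTION

Fix $\tau\in(0,1)$, $\epsilon>0$ and $\alpha\in(0,1/4]$, and let $z=\Phi^{-1}(1-\alpha/2)$. The target users hold independent observations $X_1,\dots,X_n$ with density $f$, distribution function $F$ and $\tau$-quantile $\theta=\theta(f)$.

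**Assumption 1** (Density class). *For fixed $a,L>0$, the density belongs to*
$$\mathcal F=\{f:\ f\text{ is an }L\text{-Lipschitz density on }\mathbb R,\ \theta(f)\in[0,1],\ f(\theta(f))\ge a\}.$$
*Moreover, some density $f_\circ$ with $\tau$-quantile $0$ has $f_\circ(0)>a$ and Lipschitz constant below $L$.*

This is a uniform version of PADI's Assumption A.1. The second sentence excludes degenerate classes, and it holds whenever $a$ is small enough. Every $f\in\mathcal F$ is bounded by $\sqrt L$, because a triangle of area $f(x)^2/L$ fits under its graph.

Let $W$ collect all source information and all public randomness. It is independent of the target data, and its law stays fixed as $f$ varies. Thus the sources need not resemble the target. All spaces are standard Borel.

**Definition 1** (Protocols). *In a one-shot protocol, the users independently release $Z_i\sim Q_i(\cdot\mid X_i,W)$, where $Q_i(\cdot\mid x,W)\le\gamma\, Q_i(\cdot\mid x',W)$ for all $x,x'$. In a sequential protocol, $Q_i$ may also depend on $Z_1,\dots,Z_{i-1}$.*

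**Definition 2** (Honesty). *A procedure specifies, for each $n$, a protocol together with an interval $\widehat C$ and an estimator $\widehat\theta$ computed from $(W,Z_1,\dots,Z_n)$. It is honest if*
$$\liminf_n\inf_{f\in\mathcal F}\mathbb P_f\{\theta(f)\in\widehat C\}\ge1-\alpha.$$

We measure precision by
$$
\mathrm{Len}_n(f)=\frac{\sqrt n f(\theta)}{2z}\,\mathbb E_f|\widehat C|,\qquad 
\mathrm{Err}_n(f)=\sqrt nf(\theta)\,\{\mathbb E_f(\widehat\theta-\theta)^2\}^{1/2}.
$$
For $S\subseteq[0,1]$, let $\mathrm{Len}_n(S)$ and $\mathrm{Err}_n(S)$ be the suprema over all $f\in\mathcal F$ with $\theta(f)\in S$.

Put $h=1/\lceil n^{1/4}\rceil$ and $G=\{0,h,2h,\dots,1\}$. The intervals between consecutive points of $G$ are called *cells*. Intervals that form a partition are taken open on the left and closed on the right.

### 3.2 THE RANDOM-SET RANDOMIZER

A *layer* is a finite family of disjoint intervals, called *blocks*, each divided into consecutive *bins*. Points outside all blocks form the *background*.

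**Patterns.** A pattern of length $m$ and mean $p$ is generated as follows. Draw $u>0$ from the density
$$
\frac1{\Lambda_m\,s\sqrt{1+s^2}},\qquad s=\sqrt{m^{-2}+u^2},
$$
where $\Lambda_m$ is the normalizing constant. Set $\rho=(\sqrt{1+s^2}-s)^2$ and draw $\xi_1\sim\mathrm{Bernoulli}(p)$. Each later $\xi_{i+1}$ copies $\xi_i$ with probability $\rho$, and is otherwise a fresh $\mathrm{Bernoulli}(p)$ variable. The covariance matrix of $\xi$ is $p(1-p)\Gamma_m$, where $\Gamma_m(i,j)=\mathbb E\rho^{|i-j|}$.

**Reports.** With $\bar\gamma=\sqrt{1+\gamma}$, define
$$
(q,p_0,p_1)=\begin{cases}\left(\frac1{1+\gamma},\ \frac{1+\gamma}{4\gamma},\ \frac{3-\gamma}4\right),&\gamma\le3,\\[1mm] \left(\frac1{2+\bar\gamma},\ \frac1{1+\bar\gamma},\ 0\right),&\gamma>3,\end{cases}
\qquad \nu=1+q(\gamma-1).
$$
Substitution gives
$$
(1-q)p_0+qp_1=q,\qquad \frac{(\gamma-1)^2}{\nu}\Big\{(1-q)p_0(1-p_0)+\frac{qp_1(1-p_1)}\gamma\Big\}=\kappa^2.\tag{3.1}
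$$
Indeed, for $\gamma\le3$ the braces equal $(1+\gamma)/(8\gamma)$ and $\nu=2\gamma/(1+\gamma)$. For $\gamma>3$ they equal $\bar\gamma/\{(1+\bar\gamma)(2+\bar\gamma)\}$ and $\nu=\bar\gamma(1+\bar\gamma)/(2+\bar\gamma)$.

Draw $J\sim\mathrm{Bernoulli}(q)$. Given $J$, draw an independent pattern $\xi_B$ of mean $p_J$ on the $m_B$ bins of each block $B$. Let $A$ be the union of the bins labelled $1$, together with the background if $J=1$. Write $\Pi$ for the law of $(J,A)$. A user holding $x$ releases one draw from $Q_x$, where
$$
\frac{dQ_x}{d\Pi}=\frac{1+(\gamma-1)\mathbf 1(x\in A)}{\nu}.\tag{3.2}
$$
This can be sampled by rejection, accepting with probability $1$ if $x\in A$ and $1/\gamma$ otherwise.

**Scores.** Let $T$ be a union of bins, with indicator vector $v_B$ in block $B$. Define
$$
\psi_T=\frac{\gamma-1}{\kappa^2\gamma^J}\sum_Bv_B^\top\Gamma_{m_B}^{-1}(\xi_B-p_J\mathbf 1),\qquad V(T)=\sum_Bv_B^\top\Gamma_{m_B}^{-1}v_B.\tag{3.3}
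$$
Lemma A.2 shows that $\psi_T$ is unbiased for $\mathbb P(X\in T)$.

### 3.3 THE SOURCE-GUIDED INTERVAL

The sources supply a nonempty set of *anchors* $\mathcal A\subseteq G$. By default, these are their quantile estimates rounded to $G$. For $t\in G$, let $d(t)=\mathrm{dist}(t,\mathcal A)/h$.

Call $t\in G$ a *knot* if $t\in\{0,1\}$ or $d(t)\in\{0,1,2,4,8,\dots\}$. The intervals between consecutive knots are *shells*. A shell is *near* if all its points lie within $\eta/|\mathcal A|$ of $\mathcal A$, where $\eta\in(0,1/8]$ is a tuning parameter. We use five layers.

| Layer | Blocks | Bins |
|---|---|---|
| 1 | $(-\infty,\min\mathcal A]$ | one |
| 2 | $(\min\mathcal A,\max\mathcal A]$ | gaps between consecutive anchors |
| 3 | all shells | one per shell |
| 4 | near shells | cells |
| 5 | all shells | cells |

For $t\in G$, choose a nearest anchor $c$. Set $T_1=(-\infty,\min\mathcal A]$ and $T_2=(\min\mathcal A,c]$. Let $T_3$ be the union of the whole shells between $c$ and $t$.

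Whatever remains between $c$ and $t$ is an initial or final run of cells in one shell. Call it $T_4$ if that shell is near and $T_5$ otherwise, and leave the unused sets empty. Then
$$
F(t)=\mathbb P(X\in T_1)+\mathbb P(X\in T_2)+\mathrm{sign}(t-c)\sum_{l=3}^5\mathbb P(X\in T_l).\tag{3.4}
$$

---

**Algorithm 1** Source-guided one-shot quantile inference

**Input:** $\mathcal A,\tau,\epsilon,\alpha,L,\eta$, and a main layer, either 4 (the default) or 2.

1. Assign $n_l=\lfloor\eta n\rfloor$ users to each of the other four layers, and all remaining users to the main layer.
2. Each user releases one report (3.2) for the assigned layer.
3. For $t\in G$, obtain $\widehat F(t)$ from (3.4) by replacing $\mathbb P(X\in T_l)$ with the average of $\psi_{T_l}$ in layer $l$.
4. Let $\mu_l=\min\{1,\sqrt L\times\text{total length of the blocks of layer }l\}$, and compute
$$\sigma^2(t)=\frac1{\kappa^2}\sum_{l=1}^5\frac n{n_l}\{1+(\gamma-1)\mu_l\}V(T_l).$$
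5. Extend $\widehat F$ and $\sigma$ to $[0,1]$ by linear interpolation.

**Output:** the smallest minimizer $\widehat\theta$ of $|\widehat F-\tau|$ on $[0,1]$, and the convex hull $\widehat C$ of
$$\{t\in[0,1]:\ |\widehat F(t)-\tau|\le z\sigma(t)/\sqrt n+Lh^2/8\}.\tag{3.5}$$

---

The last step is test inversion in the manner of Woodruff (1952). No density or shift has to be estimated. Poor anchors increase the variance, but $\widehat F$ remains unbiased on $G$.

## 4 THEORETICAL PROPERTIES

Assumption 1 is in force throughout. Constants $C$ depend only on the fixed model parameters, and $C_\eta$ may also depend on $\eta$.

**Proposition 4.1** (Privacy). *For every anchor set, Algorithm 1 is a one-shot $\epsilon$-LDP protocol.*

**Theorem 4.1** (Coverage and length). *Fix $\eta$. Algorithm 1 is honest, uniformly over all anchor sets. Put $b=\mathrm{dist}(\theta,\mathcal A)$ and $D=\log(1+b/h)$. For large $n$, uniformly in $\mathcal A$ and $f\in\mathcal F$, both $\mathrm{Len}_n(f)$ and $\mathrm{Err}_n(f)$ are at most:*

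*(a) $C_\eta(1+\log|\mathcal A|+D)$, for either main layer;*

*(b) $\{1+C\eta+o(1)\}\,D/(\pi\kappa)+C_\eta(1+\log|\mathcal A|+\sqrt D)$, if the main layer is 4 and $3|\mathcal A|(b+2h)\le\eta$;*

*(c) $\{1+C\eta+C\,\mathrm{diam}(\mathcal A)+o(1)\}\log|\mathcal A|/(\pi\kappa)+C_\eta$, if the main layer is 2 and $b\le h$.*

For random anchors, the theorem applies conditionally on $W$. The next result allows arbitrary $W$, arbitrary randomizers that may differ between users, and arbitrary intervals.

**Theorem 4.2** (Lower bound). *Let $S_n$ be a deterministic union of $N_n\ge1$ cells.*

*(i) Every honest sequential procedure has $\liminf_n\mathrm{Len}_n(S_n)\ge e^{-\epsilon}$.*

*(ii) If $N_n\to\infty$, every honest one-shot procedure has*
$$\liminf_n\frac{\mathrm{Len}_n(S_n)}{\log N_n}\ge\frac1{\pi\kappa}.$$
*Both bounds also hold for $\mathrm{Err}_n$, without the honesty requirement.*

**Remark 1.** Taking $S_n=[0,1]$ gives the lower bound $(1-o(1))\log n/(4\pi\kappa)$. The hard densities in the proof depend only on the randomizers, and their quantiles lie within $O(n^{-1/2}\log^2n)$ of one point. If the randomizers are chosen without the sources, we may place all source quantiles at that point and the bound persists. In that case, weighting after collection cannot reproduce the gain below.

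Now let there be $K=K_n$ sources with quantiles $\theta_1,\dots,\theta_K\in[0,1]$.

**Assumption 2** (Source accuracy). *The released estimates satisfy $\mathbb E\max_k|\widehat\theta_k-\theta_k|\le Ch$.*

For fixed $K$ and estimators with mean absolute error $O(n_k^{-1/2})$, this needs only $n_k\gtrsim\sqrt n$ users at source $k$.

For $b\in[0,1]$, let $S_n(b)$ be the union of the cells meeting $\{t\in[0,1]:\min_k|t-\theta_k|\le b\}$, and let $N_n(b)$ be their number.

**Theorem 4.3** (Adaptation to the shift). *Under Assumption 2, run Algorithm 1 with the default anchors and main layer, and with $\eta$ fixed.*

*(i) For large $n$, simultaneously for all $b\in[0,1]$,*
$$\mathrm{Len}_n(S_n(b))\le C_\eta\{1+\log N_n(b)\}.$$
*Conversely, every honest one-shot procedure has*
$$\liminf_n\inf_b\frac{\mathrm{Len}_n(S_n(b))}{1+\log N_n(b)}>0.$$

*(ii) Let $K$ be fixed. For every sequence $n^{-1/4}\ll b_n\ll1$,*
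$$\limsup_n\frac{\mathrm{Len}_n(S_n(b_n))}{\log(b_nn^{1/4})}\le\frac{1+C\eta}{\pi\kappa}.$$
*For every honest one-shot procedure, the lower limit of this ratio is at least $1/(\pi\kappa)$.*

*The same statements hold for $\mathrm{Err}_n$.*

The critical shift is thus $n^{-1/4}$, and shifts of order $n^{-1/2}$ need no special treatment. For fixed $K$ and $b_n=n^{-\beta}$ with $0<\beta<1/4$, the optimal length is asymptotically at most a fraction $1-4\beta$ of the best source-free worst-case length. For $\beta\ge1/4$, the fraction is $O(1/\log n)$.

The last theorem treats source information of any shape.

**Theorem 4.4** (Kraft inequality and entropy). *Let $p_n$ be deterministic probability distributions on the cells, with Shannon entropies $H_n\to\infty$.*

*(i) For every honest one-shot procedure and every $\delta>0$,*
$$\sup_n\sum_{\text{cells }I}\exp\{-(1+\delta)\pi\kappa\,\mathrm{Len}_n(I)\}<\infty.\tag{4.1}$$
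*Consequently,*
$$\sum_Ip_n(I)\,\mathrm{Len}_n(I)\ge(1-o(1))\frac{H_n}{\pi\kappa}.\tag{4.2}$$

*(ii) If $N_n\to\infty$ and $\mathrm{diam}(S_n)\to0$, some honest one-shot procedure attains the bound of Theorem 4.2(ii).*

*(iii) Suppose that the diameter of the support of $p_n$ tends to zero, that $H_n\asymp\log n$, and that $-\log p_n(I)/H_n\to1$ in probability for $I\sim p_n$. Then some honest one-shot procedure attains (4.2).*

Honest interval lengths are therefore constrained like code lengths. Under the conditions of (iii), each nat of uncertainty that the sources remove about the target's cell is worth $2z/\{\pi\kappa f(\theta)\sqrt n\}$ in length, to first order.

## 5 CONCLUDING REMARK

Under one-shot LDP, auxiliary sites can shorten honest quantile intervals by an unbounded factor when they guide the questions put to target users. Several limitations remain. The interval uses a known bound $L$, and the sources must report before the target. When the candidate quantiles fill a set of non-vanishing length, we obtain the optimal order but not the exact constant. Finally, the leading terms are logarithmic and the lower-order terms have not been optimized, so we make no claim about performance at moderate sample sizes.

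## REFERENCES

- Aamand, Boninsegna, Gentle, Imola & Pagh (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.
- Armstrong & Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.
- Barnes, Chen & Özgür (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory* 1.
- Bentley & Yao (1976). An almost optimal algorithm for unbounded searching. *Inf. Process. Lett.* 5.
- Chen, Li, Zhang & Ye (2025). Minimax rates and adaptivity in combining experimental and observational data. *J. Causal Inference* 13.
- Cormode, Kulkarni & Srivastava (2019). Answering range queries under local differential privacy. *PVLDB* 12.
- Edmonds, Nikolov & Ullman (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Henzinger, Upadhyay & Upadhyay (2023). Almost tight error bounds on differentially private continual counting. *SODA*.
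- Kairouz, Oh & Viswanath (2016). Extremal mechanisms for local differential privacy. *JMLR* 17.
- Khodak, Amin, Dick & Vassilvitskii (2023). Learning-augmented private algorithms for multiple quantile release. arXiv:2210.11222.
- Liu, Chang & Hu (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.
- Liu & Hu (2026). Infinite quantiles inference under local differential privacy. arXiv:2611.01353.
- Liu, Hu, Ding & Kong (2023). Online local differential private quantile inference via self-normalization. *ICML*.
- Low (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.
- Mathias (1993). The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14.
- McKenna, Maity, Mazumdar & Miklau (2020). A workload-adaptive mechanism for linear queries under local differential privacy. *PVLDB* 13.
- Meng & Li (2026). Fundamental limits of honest inference with heterogeneous transfer sources. arXiv:2611.14684.
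- PADI. Privacy-aware data integration for enhanced quantile inference under heterogeneity. Manuscript.
- Woodruff (1952). Confidence intervals for medians and other position measures. *JASA* 47.
- Ye & Barg (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory* 64.

## A TECHNICAL LEMMAS

**Notation.** For a randomizer $Q$ and an input density $g$, write $Qg$ for the output law. If $Q$ is $\epsilon$-LDP, then $Qg\le\gamma\,Qg'$ for all densities $g,g'$.

**Lemma A.1** (Patterns). *The smallest eigenvalue of $\Gamma_m$ is at least $1/(2+\log m)$. If $v$ is the indicator of an initial or final run of $\{1,\dots,m\}$, then*
$$(v^\top\Gamma_m^{-1}v)^{1/2}\le\pi^{-1}\log m+C.$$

*Proof.* Put $y=|\sin(\omega/2)|$. Since $s=(1-\rho)/(2\sqrt\rho)$,
$$\sum_{k\in\mathbb Z}\rho^{|k|}e^{ik\omega}=\frac{1-\rho^2}{(1-\rho)^2+4\rho y^2}=\frac{s\sqrt{1+s^2}}{s^2+y^2}.$$
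Averaging over $u$ shows that the Toeplitz matrix $\Gamma_m$ has symbol
$$g(\omega)=\frac1{\Lambda_m}\int_0^\infty\frac{du}{m^{-2}+u^2+y^2}=\frac{\pi}{2\Lambda_m\sqrt{m^{-2}+y^2}}.$$
Also $\Lambda_m\le\int_0^1(m^{-2}+u^2)^{-1/2}du+\int_1^\infty u^{-2}du\le2+\log m$. The first claim follows from $g\ge1/\Lambda_m$.

By symmetry, take $v_i=\mathbf 1(i\le t)$ with $1\le t\le m$. Let $Y$ be uniform on $\{m,\dots,2m-1\}$, with characteristic function $\chi$. The sequence $w_i=\mathbb P(t-Y<i\le t)$, $i\in\mathbb Z$, agrees with $v$ on $\{1,\dots,m\}$, and $\sum w_i^2\le2m$. Since $w_i-w_{i+1}=\mathbf 1(i=t)-\mathbb P(i=t-Y)$, its Fourier transform satisfies $|\widehat w|=|1-\chi|/(2y)$.

For $x\in\mathbb R^m$, Parseval's identity and Cauchy–Schwarz give
$$(x^\top v)^2\le(x^\top\Gamma_mx)\,\frac1{2\pi}\int_{-\pi}^\pi\frac{|\widehat w|^2}{g}\,d\omega.$$
Choose $x=\Gamma_m^{-1}v$ and use $1/g\le(2\Lambda_m/\pi)(y+1/m)$. This yields
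$$v^\top\Gamma_m^{-1}v\le\frac{2\Lambda_m}\pi\Big\{\frac1{4\pi}\int_0^\pi\frac{|1-\chi|^2}{y}\,d\omega+2\Big\}.$$
On $(0,1/m)$ we have $|1-\chi|\le4my$, so this range contributes $O(1)$ to the integral. On $(1/m,\pi)$ we have $|1-\chi|^2\le1+3|\chi|\le1+3/(my)$, so this range contributes at most $2\log m+O(1)$. Hence $v^\top\Gamma_m^{-1}v\le\pi^{-2}\log^2m+C(1+\log m)$. $\square$

**Lemma A.2** (Scores). *Consider a layer with $M$ bins whose blocks have total probability at most $\mu$. Then*
$$\mathbb E\psi_T=\mathbb P(X\in T),\qquad \mathbb E\psi_T^2\le\{1+(\gamma-1)\mu\}\frac{V(T)}{\kappa^2},\qquad \psi_T^2\le CV(T)M(2+\log M).$$

*Proof.* Under $\Pi$, the score has mean zero given $J$. For $x$ in the background, the density (3.2) equals $\gamma^J/\nu$, so $\mathbb E_{Q_x}\psi_T=0$. For $x$ in bin $i$ of block $B$,
$$\mathbb E_{Q_x}\psi_T=\frac{\gamma-1}\nu\,\mathbb E_\Pi(\psi_T\xi_{B,i})=\frac{(\gamma-1)^2}{\nu\kappa^2}\,\mathbb E_\Pi\{\gamma^{-J}p_J(1-p_J)\}\,v_{B,i}=v_{B,i}$$
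by (3.1). The same identity gives $\mathbb E_\Pi(\gamma^J\psi_T^2)/\nu=V(T)/\kappa^2$, which is the second moment in the background. For any other $x$, the density (3.2) is at most $\gamma\cdot\gamma^J/\nu$. This proves the second claim. The third follows from Cauchy–Schwarz and the eigenvalue bound of Lemma A.1. $\square$

**Lemma A.3** (Exact information budget). *Let $Q$ be $\epsilon$-LDP, and let $f,\varphi_1,\dots,\varphi_m$ be densities. Put $\ell_j=dQ\varphi_j/dQf$ and $\bar\ell=m^{-1}\sum_j\ell_j$. Then*
$$\mathbb E_{Qf}\Big\{\frac1m\sum_{j=1}^m(\ell_j-\bar\ell)^2\Big\}\le\kappa^2.$$

*Proof.* Almost surely, the numbers $1,\ell_1,\dots,\ell_m$ are within a factor $\gamma$ of each other. Write their minimum as $1/t$, with $t\in[1,\gamma]$, and put $x=t\bar\ell-1\in[0,\gamma-1]$. Averaging $(t\ell_j-1)(\gamma-t\ell_j)\ge0$ over $j$ gives
$$\frac1m\sum_j(\ell_j-\bar\ell)^2\le\frac{x(\gamma-1-x)}{t^2}.$$
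Let $c_1=\gamma-1-2\kappa$ and $c_2=\kappa^2-c_1$. We claim that the right side is at most $c_1\bar\ell+c_2$. This suffices, because $\mathbb E\bar\ell=1$.

The claim is equivalent to
$$R(t):=c_1(1+x)+c_2t-x(\gamma-1-x)/t\ge0.$$
For fixed $x$, the function $R$ is concave, so we need only check $t=1$ and $t=\gamma$. First, $R(1)=(x-\kappa)^2$. Second,
$$\gamma R(\gamma)=x^2+(\gamma c_1-\gamma+1)x+\gamma\{\gamma\kappa^2-(\gamma-1)c_1\}.$$
For $\gamma\le3$ we have $c_1=(\gamma-1)^2/(2\gamma)$, and this expression equals $\{x-(\gamma-1)(3-\gamma)/4\}^2$. For $\gamma>3$ we have $c_1=(\gamma-1)(\bar\gamma-1)/(\bar\gamma+1)$, and it equals $x^2+(\gamma-1)\bar\gamma(\bar\gamma-2)x\ge0$. $\square$

**Lemma A.4** (Local lower bound). *For each $n$, let $(P_s)_{|s|\le M_n}$ satisfy*
$$\frac{dP_s}{dP_0}=\prod_{i=1}^n\Big(1+\frac{s\zeta_i}{\sqrt n}\Big),$$
*where the $\zeta_i$ are martingale differences under $P_0$ and $|\zeta_i|\le B_n$. Put $\mathcal J=n^{-1}\sum_i\zeta_i^2$. Suppose that $M_n\to\infty$, $M_n^3B_n/\sqrt n\to0$ and $\sup_s\mathbb E_s\mathcal J\le1+o(1)$. Then:*

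*(i) every interval $C'$ with $\inf_sP_s(s\in C')\ge1-\alpha-o(1)$ has $\sup_s\mathbb E_s|C'|\ge2z-o(1)$;*

*(ii) every estimator $\widehat s$ has $\sup_s\mathbb E_s(\widehat s-s)^2\ge1-o(1)$.*

*Proof.* Fix $\vartheta>0$ and give $s$ the prior $\mathcal N(0,1/\vartheta)$ truncated to $[-M_n,M_n]$. Put $\Delta=n^{-1/2}\sum_i\zeta_i$. For large $n$ each factor of the likelihood is at least $1/2$, so
$$|\mathbb E_s(\zeta_i\mid\text{past})|=\frac{|s|}{\sqrt n}\,\mathbb E_0(\zeta_i^2\mid\text{past})\le\frac{2|s|}{\sqrt n}\,\mathbb E_s(\zeta_i^2\mid\text{past}).$$
Thus $\mathbb E_s|\Delta|\le2|s|\,\mathbb E_s\mathcal J+(\mathbb E_s\mathcal J)^{1/2}$. Under the joint law of $s$ and the data, both $\Delta$ and $\mathcal J$ are therefore $O_p(1)$.

The log-likelihood differs from $s\Delta-s^2\mathcal J/2$ by at most $M_n^3B_n\mathcal J/\sqrt n=o_p(1)$, uniformly in $s$. The normal law with mean $\Delta/(\mathcal J+\vartheta)$ and variance $1/(\mathcal J+\vartheta)$ has mass $o_p(1)$ outside $[-M_n,M_n]$. Hence the posterior is within $o_p(1)$ of this law in total variation.

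(i) Among intervals of a given length, the centred one has the largest normal probability. Therefore
$$1-\alpha-o(1)\le\mathbb E\{2\Phi(\tfrac12|C'|\sqrt{\mathcal J+\vartheta})-1\}\le\mathbb E\,g(Y),$$
where $g(y)=2\Phi(zy^{3/2})-1$ and $Y=(|C'|/z+\mathcal J+\vartheta)/3$. The last step is the arithmetic–geometric mean inequality.

The function $g$ is convex up to $(3z^2)^{-1/3}<1$ and concave afterwards. Its tangent at $1$ is $1-\alpha+3z\phi(z)(y-1)$, where $\phi=\Phi'$. At $y=0$ this tangent is at least $3/4-3\phi(1)>0=g(0)$, so it lies above $g$ on $[0,\infty)$. It follows that $\mathbb EY\ge1-o(1)$, and hence $\mathbb E|C'|\ge z(2-\vartheta)-o(1)$. Let $\vartheta\to0$.

(ii) Let $U$ be an independent standard normal variable and fix $R>0$. For a normal posterior, the mean minimizes the expected truncated squared error. Therefore
$$\mathbb E(\widehat s-s)^2\ge\mathbb E\min\Big\{\frac{U^2}{\mathcal J+\vartheta},R\Big\}-o(1)\ge\mathbb E\frac1{\mathcal J+\vartheta}-\mathbb E(U^2/\vartheta-R)_+-o(1).$$
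Apply Jensen's inequality, and let $n\to\infty$, $R\to\infty$ and $\vartheta\to0$ in that order. $\square$

## B PROOF OF THE MAIN THEORETICAL RESULTS

### B.1 PROOF OF PROPOSITION 4.1 AND THEOREM 4.1

By (3.1), $\Pi(x\in A)=q$ for every $x$, so (3.2) is a probability density. Its values lie in $\{1/\nu,\gamma/\nu\}$, and the layers do not depend on target reports. This proves Proposition 4.1. The proof of the theorem has three parts.

PART 1 (Variance). Fix $t\in G$ and write $d=d(t)$. Moving from $t$ towards its nearest anchor lowers $d(\cdot)$ by one at each step. Hence $T_3$ contains at most $2+\log_2(1+d)$ shells.

If $t$ is not a knot, then $2^j<d<2^{j+1}$ for some $j$. Since $d(\cdot)$ changes by at most one per step, the same inequalities hold at every interior grid point of the shell containing $t$. Each such point is fewer than $2^j$ steps from a knot. So this shell has at most $2d$ cells, and it is near whenever $3dh\le\eta/|\mathcal A|$.

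Lemma A.1 now gives
$$V(T_1)=1,\qquad V(T_2)^{1/2}\le\frac{\log|\mathcal A|}\pi+C,\qquad V(T_3)\le2+\log_2(1+d),$$
$$V(T_4)^{1/2}+V(T_5)^{1/2}\le\frac{\log(1+d)}\pi+C.\tag{B.1}$$
In particular, $1/\kappa\le\sigma\le C_\eta\log n$ on $[0,1]$.

PART 2 (Coverage). By Lemma A.2, $\mathbb E\widehat F$ is the linear interpolant of $F$ on $G$. It differs from $F$ by at most $Lh^2/8$.

For each $t\in[0,1]$, the variable $\widehat F(t)-\mathbb E\widehat F(t)$ is a sum of $n$ independent centred terms. Every layer has at most $1/h$ bins, so each term is bounded by $C_\eta n^{-7/8}\log^{3/2}n$. The standard deviation of the sum is at most $\sigma(t)/\sqrt n$. This follows from Lemma A.2 at grid points, and from Minkowski's inequality between them.

Take $t=\theta$. If this standard deviation is below $\sqrt\alpha\,z\sigma(\theta)/\sqrt n$, Chebyshev's inequality shows that $\theta$ belongs to (3.5) with probability at least $1-\alpha$. Otherwise, the Berry–Esseen theorem gives probability at least $1-\alpha-C_\eta n^{-3/8}\log^{3/2}n$. Both bounds are uniform in $\mathcal A$ and $f$.

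PART 3 (Length and error). Put $\delta_n=n^{-1/2}\log^2n$. By Bernstein's inequality and a union bound, the event $\max_G|\widehat F-F|\le\delta_n$ fails with probability at most $n^{-2}$ for large $n$. Since $|\widehat C|\le1$ and $|\widehat\theta-\theta|\le1$, its failure contributes $o(1)$ to both criteria.

On this event, $\sup_{[0,1]}|\widehat F-F|\le2\delta_n$. Every point $t$ of (3.5), and also $t=\widehat\theta$, then satisfies $|F(t)-\tau|\le4\delta_n$. Because $f\ge a/2$ within $a/(2L)$ of $\theta$, this forces $|t-\theta|\le8\delta_n/a=o(h)$.

On $U=[\theta-h,\theta+h]\cap[0,1]$, the slope of $\widehat F$ is at least $f(\theta)-2Lh-2\delta_n/h=(1-o(1))f(\theta)$. Moreover, $\widehat F(\widehat\theta)$ is the projection of $\tau$ onto $\widehat F(U)$, so it lies between $\tau$ and $\widehat F(\theta)$. With $\sigma_*=\max_U\sigma$, we obtain
$$f(\theta)|\widehat C|\le(1+o(1))\Big(\frac{2z\sigma_*}{\sqrt n}+\frac{Lh^2}4\Big),\qquad f(\theta)|\widehat\theta-\theta|\le(1+o(1))|\widehat F(\theta)-\tau|.$$
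Since $\sqrt nh^2\le1$, both criteria are at most $(1+o(1))\sigma_*+C$.

Finally, $\sigma_*$ is bounded by the values of $\sigma$ at grid points with $d\le b/h+2$. For the main layer, $n/n_l\le1+8\eta$. Also $\mu_4\le2\sqrt L\,\eta$ and $\mu_2\le\sqrt L\,\mathrm{diam}(\mathcal A)$. Under the condition in (b), $T_5$ is empty at all these grid points. Claims (a)–(c) now follow from (B.1) and subadditivity of the square root. $\square$

### B.2 PROOF OF THEOREM 4.2

We prove (ii) in four steps and then deduce (i). Fix $\delta>0$ and put $D_n=\log N_n$.

STEP 1 (Selecting cells). Divide $[0,1]$ into $\lceil D_n\rceil$ equal intervals. One of them contains the midpoints of at least $N_n/\lceil D_n\rceil$ cells of $S_n$. Keep every $(\lceil D_n\rceil+1)$-th of these cells.

This gives cells $I_0<\dots<I_m$ that lie in an interval of length $o(1)$ and are separated by gaps of length at least $D_nh$. Their number satisfies $m\le1/h$ and $\log m=(1+o(1))D_n$.

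Let $t_j$ be the midpoint of $I_j$, and let $f_j=f_\circ(\cdot-t_j)$ have distribution function $F_j$. For $1\le k\le m$, let $\varphi_k$ be a symmetric triangular density of width $D_nh$ supported between $I_{k-1}$ and $I_k$.

STEP 2 (Finding a hard cell). Given $W$, let $\ell^{(i)}\in\mathbb R^m$ have coordinates $(dQ_i\varphi_k/dQ_if_0)(Z_i)$, and let $\bar\ell^{(i)}$ be their average. Define
$$\Sigma=\frac1n\sum_{i=1}^n\mathbb E_{f_0}\big\{(\ell^{(i)}-\bar\ell^{(i)}\mathbf 1)(\ell^{(i)}-\bar\ell^{(i)}\mathbf 1)^\top\big\},$$
where the expectation includes $W$. Then $\Sigma\mathbf 1=0$, and $\mathrm{tr}\,\Sigma\le m\kappa^2$ by Lemma A.3.

On $\mathcal H=\{u\in\mathbb R^m:\sum_ku_k=0\}$, put $\mathbf B=\Sigma+\delta\,\mathrm{Id}$. Define $\mathbf T:\mathcal H\to\mathbb R^{m-1}$ by $(\mathbf Tu)_j=u_1+\dots+u_j$. The inverse of $\mathbf T$ takes first differences with zero boundary values. Its Gram matrix is the Dirichlet Laplacian on a path, with eigenvalues $4\sin^2\{\pi k/(2m)\}$ for $1\le k<m$. The nuclear norm of $\mathbf T$ therefore satisfies
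$$\|\mathbf T\|_*=\sum_{k=1}^{m-1}\frac1{2\sin\{\pi k/(2m)\}}\ge\frac{m\log m}\pi.$$
Cauchy–Schwarz for Schatten norms gives $\|\mathbf T\|_*^2\le\mathrm{tr}(\mathbf T\mathbf B^{-1}\mathbf T^\top)\,\mathrm{tr}\,\mathbf B$, and $\mathrm{tr}\,\mathbf B\le m(\kappa^2+\delta)$. Thus some diagonal entry of $\mathbf T\mathbf B^{-1}\mathbf T^\top$, say the $j$-th, is at least $\lambda_n^2$, where
$$\lambda_n=\frac{\log m}{\pi\sqrt{\kappa^2+\delta}}.$$
That entry is the maximum of $(\mathbf Tu)_j^2$ subject to $u^\top\mathbf Bu\le1$. After rescaling a maximizer, we obtain $u\in\mathcal H$ with
$$u_1+\dots+u_j=\lambda_n,\qquad u^\top\Sigma u\le1,\qquad\|u\|_2^2\le1/\delta.\tag{B.2}$$

STEP 3 (The submodel). For $|s|\le D_n$, set
$$f^s=f_j+\frac s{\sqrt n}\sum_{k=1}^mu_k\varphi_k.$$
The perturbation integrates to zero and is supported within $o(1)$ of $t_j$, where $f_j>a$. The bumps have disjoint interiors and $n^{-1/2}\le4h^2$. So the perturbation has supremum $O(h)$ and Lipschitz constant $O(1/D_n)$. Hence $f^s$ is an $L$-Lipschitz density for large $n$.

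On $I_j$ we have $f^s=f_j$, and the distribution function of $f^s$ is $F_j+s\lambda_n/\sqrt n$. Since $|s|\lambda_n/\sqrt n=O(n^{-1/2}\log^2n)=o(h)$, the quantile $\theta^s$ of $f^s$ lies in $I_j$. Thus $f^s\in\mathcal F$ and $f^s(\theta^s)=f_\circ(0)+o(1)$. Furthermore, $s=\Psi(\theta^s)$, where
$$\Psi(x)=\frac{\sqrt n\{\tau-F_j(x)\}}{\lambda_n},\qquad\sup_{I_j}|\Psi'|=(1+o(1))\frac{\sqrt nf_\circ(0)}{\lambda_n}.\tag{B.3}$$

STEP 4 (Information). The likelihood of $(W,Z_1,\dots,Z_n)$ has the form required by Lemma A.4, with
$$\zeta_i=\sum_ku_k\frac{dQ_i\varphi_k}{dQ_if_j}(Z_i),\qquad|\zeta_i|\le\gamma\|u\|_1\le\gamma\sqrt{m/\delta}=O(n^{1/8}).$$
At $s=0$, these variables are independent and centred given $W$.

Let $r_n$ be the total variation distance between $f_j$ and $f_0$. It tends to zero by continuity of translation in $L^1$. Write $f_j-f_0=r_n(g_+-g_-)$ for densities $g_\pm$. Privacy then gives $Q_if_j\ge(1-\gamma r_n)Q_if_0$. By (B.2), at $s=0$,
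$$\mathbb E_0\mathcal J\le\frac{u^\top\Sigma u}{1-\gamma r_n}\le1+o(1).$$
Given $W$, the law of $Z_i$ under $f^s$ has density $1+s\zeta_i/\sqrt n=1+o(1)$ relative to its law under $f^0$, uniformly in $i$, $s$ and $W$. Hence $\sup_s\mathbb E_s\mathcal J\le1+o(1)$. These two comparisons use the one-shot assumption, since they need the distribution of the randomizers to be the same under every target density.

Apply Lemma A.4 with $M_n=D_n$. Take $C'=\Psi(\widehat C\cap I_j)$, and take $\widehat s$ to be $\Psi$ evaluated at the projection of $\widehat\theta$ onto the closure of $I_j$. By (B.3), both $\mathrm{Len}_n(I_j)$ and $\mathrm{Err}_n(I_j)$ are at least $(1-o(1))\lambda_n$. Letting $\delta\to0$ proves (ii).

For (i), let $t$ be the midpoint of any cell of $S_n$. Fix $w>0$ such that $f_\circ>a$ on $[-2w,2w]$. Let $\varphi_-$ and $\varphi_+$ be symmetric triangular densities on $[t-2w,t-w]$ and $[t+w,t+2w]$. Consider
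$$f^s=f_\circ(\cdot-t)+\frac{s(\varphi_--\varphi_+)}{\gamma\sqrt n},\qquad|s|\le\log n.$$
The conclusions of Step 3 hold with $\lambda_n=1/\gamma$. For a sequential protocol, the corresponding $\zeta_i$ are martingale differences with $|\zeta_i|\le1$, so $\mathcal J\le1$. Lemma A.4 gives (i). $\square$

### B.3 PROOF OF THEOREM 4.3

Put $R=\max_k|\widehat\theta_k-\theta_k|/h$ and $Y=\log(3+2R)$. Since $\log^2(1+x)\le x$ for $x\ge0$, Assumption 2 gives $\mathbb EY^2\le C$.

Each anchor lies within $(R+1/2)h$ of a source quantile, so $|\mathcal A|\le N_n(0)(3+2R)$. For $\theta\in S_n(b)$, we also have $\mathrm{dist}(\theta,\mathcal A)\le b+(2+R)h$. In the notation of Theorem 4.1,
$$\log|\mathcal A|\le\log N_n(0)+Y,\qquad D\le\log(1+b/h)+Y.\tag{B.4}$$

(i) Note that $N_n(b)\ge\max\{N_n(0),b/h\}$. Apply Theorem 4.1(a) conditionally on $W$, and average using (B.4). For $\mathrm{Err}_n$, use Minkowski's inequality. This gives the upper bound.

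If the lower bound failed, the ratio would tend to zero along some sequence of pairs $(n,b)$. Along a subsequence, $N_n(b)$ either stays bounded or diverges. These cases contradict parts (i) and (ii) of Theorem 4.2, respectively.

(ii) Here $|\mathcal A|\le K$ and $b_n\to0$. By Markov's inequality, the condition in Theorem 4.1(b) fails with probability at most $C_\eta Kh$ for large $n$. On that event, both conditional criteria are $O(\log n)$ by Theorem 4.1(a), so its contribution is $o(1)$. On the complement, Theorem 4.1(b) and (B.4) give the upper bound.

The lower bound follows from Theorem 4.2(ii), because $N_n(b_n)\ge b_n/h\to\infty$. $\square$

### B.4 PROOF OF THEOREM 4.4

(i) Order the values $\mathrm{Len}_n(I)$ as $R_{n,1}\le R_{n,2}\le\cdots$. There is a $j_0$ such that
$$R_{n,j}\ge\frac{\log j}{(1+\delta/2)\pi\kappa}\qquad\text{for all }n\text{ and all }j_0\le j\le1/h.$$
Otherwise there would be violating pairs with $j\to\infty$, and hence $n\to\infty$. The unions of the $j$ best cells would then contradict Theorem 4.2(ii).

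The sum in (4.1) is therefore at most $C_\delta:=j_0+\sum_{j\ge1}j^{-(1+\delta)/(1+\delta/2)}<\infty$. Gibbs' inequality gives
$$(1+\delta)\pi\kappa\sum_Ip_n(I)\,\mathrm{Len}_n(I)\ge H_n-\log C_\delta.$$
Since $H_n\to\infty$ and $\delta$ is arbitrary, (4.2) follows.

(ii) Take as anchors the endpoints of the cells of $S_n$, and use main layer 2. Then $|\mathcal A|\le2N_n$, and Theorem 4.1(c) gives
$$\limsup_n\frac{\mathrm{Len}_n(S_n)}{\log N_n}\le\frac{1+C\eta}{\pi\kappa}.$$
This bound and honesty both hold for every fixed $\eta$. A diagonal argument gives a sequence $\eta_n\to0$ along which honesty is preserved and the limit is $1/(\pi\kappa)$.

(iii) Let $\mathcal T_n$ be the set of cells with $-\log p_n(I)\le(1+\eta)H_n$. Then $|\mathcal T_n|\le e^{(1+\eta)H_n}$ and $p_n(\mathcal T_n)\to1$. Take the endpoints of these cells as anchors, and use main layer 2. Applying Theorem 4.1(c) on $\mathcal T_n$ and Theorem 4.1(a) elsewhere gives
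$$\sum_Ip_n(I)\,\mathrm{Len}_n(I)\le\{1+C\eta+o(1)\}\frac{H_n}{\pi\kappa}+C_\eta\{1-p_n(\mathcal T_n)\}\log n.$$
The last term is $o(H_n)$ because $H_n\asymp\log n$. The same diagonal argument completes the proof. $\square$
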